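# A Counting Proof That Modules Are VC Linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson proved that, in any module, the VC dimension of an $m$-fold disjunction or conjunction of a fixed formula grows at most linearly in $m$. We give a short proof. Like the original, it starts from Baur–Monk quantifier elimination. After that it only multiplies out a product and counts multisets. For a boolean combination of $k$ positive primitive formulas, the resulting bound is $(k+2)2^{k+1}m$. The same count proves linear growth in every one-based stable theory.

## 0. Preface

If a family of sets has finite VC dimension, then the unions of $m$ of its members form a family of VC dimension $O(m\log m)$ [3]. Eisenstat and Angluin [7] showed that the logarithm is sometimes necessary. Csikós, Kupavskii and Mustafa [6] later showed that it is necessary even for half spaces in $\mathbb R^4$.

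Johnson's thesis asks what algebraic structure removes the logarithm. Its main answer is that the logarithm never occurs for a family definable in a module [12, Theorem 2.2.1]. This is the theorem we reprove.

The original proof, the only one we know of in the literature, eliminates quantifiers and passes to a disjunctive normal form. It treats each disjunct by an iterated pigeonhole argument. It then reassembles the disjuncts by an induction using VC bounds of Dudley and Pollard, and handles conjunctions by starting again with the negated formula.

We instead *add* the indicator functions of the $m$ sets. The sum determines both their union and their intersection, and the possible sums are easy to count. No earlier result on VC dimension is needed, not even Sauer's lemma.

The ingredients are familiar. Comparing a count of traces with $2^n$ is the method behind the $O(m\log m)$ bound. The expansion in Lemma 2.2 is inclusion–exclusion, which is used in the same way in communication complexity to express equality queries through "blocky" matrices (see [10, §3]). Our contribution is the observation that, after this expansion, the order of the $m$ parameters can be forgotten *separately in each term*.

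Two later works are close to ours.

- Grobler, Jiang, Ossona de Mendez, Siebertz and Vigny [9, Theorem 5.1] bound the hereditary discrepancy of quantifier-free definable families in structures with only unary functions and predicates. Coding cosets by unary functions gives another route to Johnson's theorem, since a two-coloring of bounded discrepancy leaves only boundedly small monochromatic traces. That route requires a theorem producing the coloring, which our count avoids.
- Chernikov and Starchenko [5] prove linear Zarankiewicz bounds and the strong Erdős–Hajnal property for one-based theories. Section 3 adds VC linearity to these properties.

The thesis also proves an independent theorem, that stable families have finite compression schemes. A very short proof of that theorem is already known, and we do not improve on it. It is recalled in Appendix A.

## 1. Introduction

### 1.1 Concept classes

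Let $\mathcal C$ be a family of subsets of $X$, and let $A\subseteq X$ be finite. The *traces* of $\mathcal C$ on $A$ are the sets $C\cap A$ with $C\in\mathcal C$. The set $A$ is *shattered* if there are $2^{|A|}$ traces, and $\mathrm{VC}(\mathcal C)$ is the supremum of the sizes of shattered sets.

Fix a model $M$ of a complete theory $T$ and a formula $\varphi(x;y)$, where $x$ and $y$ are finite tuples of variables. Put $X=M^{|x|}$ and $Y=M^{|y|}$. The *instances* of $\varphi$ are the sets
$$\{a\in X: M\models\varphi(a;b)\},\qquad b\in Y,$$
and $\mathrm{VC}(\varphi)$ is the VC dimension of this family. It does not depend on the choice of $M$, because "$\mathrm{VC}(\varphi)\ge n$" is a first-order sentence.

We write $1_D$ for the indicator function of $D$, and $[k]$ for $\{1,\dots,k\}$.

### 1.2 VC linearity

**Definition** (Johnson). A formula $\varphi(x;y)$ is *VC linear with constant $K$* if, for every $m\geq 1$,
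$$\mathrm{VC}\Big(\bigvee_{i=1}^m\varphi(x;y_i)\Big)\le Km
\quad\text{and}\quad
\mathrm{VC}\Big(\bigwedge_{i=1}^m\varphi(x;y_i)\Big)\le Km .$$
Here $y_1,\dots,y_m$ are disjoint tuples of parameter variables. A complete theory is *VC linear* if each formula is VC linear with some constant.

## 2. $R$-modules are VC linear

**Theorem 2.1.** *For any ring $R$ and any $R$-module $M$, the complete theory of $M$ in the language $\{+,0,(\cdot_r)_{r\in R}\}$ is VC linear. More precisely, a formula equivalent to a boolean combination of $k$ positive primitive formulas is VC linear with constant $(k+2)2^{k+1}$.*

**Definition.** A formula is *positive primitive* (p.p.) if it is obtained from a finite system of homogeneous $R$-linear equations by existentially quantifying some of the variables.

A p.p. formula defines a projection of an additive subgroup, and hence an additive subgroup. We quote one classical fact, which is also the starting point in [12].

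**Fact** (Baur–Monk; see [2] or [15, Theorem 1.1]). *In any module, every formula is equivalent to a boolean combination of p.p. formulas in the same free variables.*

Thus the set $D\subseteq X\times Y$ defined by $\varphi(x;y)$ is a boolean combination of subgroups $H_1,\dots,H_k$ of $X\times Y$. For $J\subseteq[k]$, let $H_J$ be the subgroup $\bigcap_{j\in J}H_j$, with $H_\emptyset=X\times Y$.

**Lemma 2.2.** *There are integers $c_J$ such that $1_D=\sum_{J\subseteq[k]}c_J1_{H_J}$.*

*Proof.* The function $1_D$ is a sum of products $\prod_{j\in I}1_{H_j}\prod_{j\in[k]\setminus I}(1-1_{H_j})$, one for each membership pattern $I$ accepted by the boolean combination. Multiply out. ∎

**Lemma 2.3.** *Let $H$ be a subgroup of $X\times Y$, and let $A\subseteq X$ have $n$ elements. As $b_1,\dots,b_m$ range over $Y$, at most $\binom{n+m}{m}$ functions on $A$ arise as*
$$a\mapsto\sum_{i=1}^m 1_H(a,b_i).$$

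*Proof.* Each fiber $\{a:(a,b)\in H\}$ is either empty or a coset of $\{a:(a,0)\in H\}$. Distinct fibers are therefore disjoint, so they have at most $n+1$ traces on $A$, counting the empty one. The function depends only on the multiset of traces of the $m$ fibers over $b_1,\dots,b_m$. There are $\binom{n+m}{m}$ multisets of size $m$ drawn from $n+1$ objects. ∎

*Proof of Theorem 2.1.* Suppose that an $n$-element set $A\subseteq X$ is shattered by the $m$-fold disjunction or by the $m$-fold conjunction of $\varphi$. To parameters $b_1,\dots,b_m$ associate the following function on $A$:
$$N(a)=\sum_{i=1}^m1_D(a,b_i)=\sum_{J\subseteq[k]}c_J\sum_{i=1}^m1_{H_J}(a,b_i).$$
The disjunction has trace $\{a:N(a)>0\}$, and the conjunction has trace $\{a:N(a)=m\}$. In either case, shattering requires at least $2^n$ different functions $N$.

On the other hand, $N$ is determined by the $q=2^k$ inner sums, and Lemma 2.3 applies to each of them. Hence
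$$2^n\le\binom{n+m}{m}^{q}.\tag{1}$$

It remains to solve for $n$. Put $p=1/(4q)$. The binomial theorem gives $\binom{n+m}{m}p^m(1-p)^n\le1$, and Bernoulli's inequality gives $(1-p)^q\ge 3/4$. So (1) implies
$$2^n\le(4q)^{qm}(4/3)^n .$$
Therefore $2^{n/2}\le(3/2)^n\le(4q)^{qm}=2^{(k+2)2^km}$, that is, $n\le(k+2)2^{k+1}m$. ∎

**Remark 2.4** (Where the logarithm goes). A direct count allows up to $(n+1)^k$ traces for each of the $m$ instances. Forgetting their order saves only one factor of $m!$, which still leaves a bound of order $m\log m$ when $k\ge2$. In (1), each factor of roughly $n^m$ has its own divisor $m!$. The inequality therefore constrains the ratio $n/m$.

**Remark 2.5** (The constant). The constant in [12] contains a factor $10^{s-1}$, where $s$ is the number of disjuncts in a normal form. A boolean function of $k$ arguments may require $2^{k-1}$ disjuncts, so that constant can be doubly exponential in $k$. Ours is singly exponential.

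**Remark 2.6** (Other connectives). We used only that $N$ determines the trace. The same bound thus holds for any fixed symmetric boolean function of the $m$ instances, such as majority or parity.

## 3. One-based theories

This section is not needed for Theorem 2.1. It shows that the count also works without a group.

**Definition.** A formula $\psi(x;y)$ is *weakly normal* if there is an $\ell\ge1$ such that every point of $X$ belongs to at most $\ell$ distinct instances of $\psi$.

Hrushovski and Pillay [11] showed that a stable theory is one-based if and only if every partitioned formula is equivalent to a boolean combination of weakly normal formulas. See [5, Fact 2.2] for this formulation.

**Proposition 3.1.** *Any boolean combination of weakly normal formulas is VC linear. In particular, every complete one-based stable theory is VC linear.*

*Proof.* Let $\psi_1(x;y),\dots,\psi_k(x;y)$ be weakly normal with a common bound $\ell$, and let $H_j\subseteq X\times Y$ be the set defined by $\psi_j$. Lemma 2.2 holds for arbitrary sets $H_j$.

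A fiber of $H_J$ through a point $a$ is an intersection of fibers through $a$, one for each $H_j$ with $j\in J$. So $a$ lies in at most $L=\ell^k$ distinct fibers of $H_J$, and these fibers have at most $Ln+1$ traces on a set of size $n$. The count of Section 2 now gives
$$2^n\le\binom{Ln+m}{m}^{q},\qquad q=2^k,$$
for any shattered set of size $n$. The same estimate with $p=1/(4qL)$ yields $2^n\le(4qL)^{qm}(4/3)^n$. Hence $n\le 2q\log_2(4qL)\,m$. ∎

## 4. Remaining questions

We have not determined the best constant in Theorem 2.1. The exponential dependence on $k$ comes from the $2^k$ terms of Lemma 2.2. Can the constant be made polynomial in $k$?

Chernikov and Starchenko [5] extend their results to Hrushovski's ab initio constructions, which are not one-based. It would be interesting to know whether those theories are VC linear as well.

## Appendix A. Compression of stable families

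We recall the known short proof of [12, Theorem 3.2.6]. It combines Littlestone's optimal prediction rule [13] with the conversion of mistake bounds into compression schemes in [8]. Versions appear in [4, Theorem 5.4] and [1, Theorem A.2]. Nothing in this appendix is new.

Regard sets as indicator functions. Define the rank $\rho$ of a family as follows. The empty family has rank $-1$, and a nonempty family has rank at least $0$. A family has rank at least $j+1$ if, at some point, the subfamilies taking the values $0$ and $1$ both have rank at least $j$. By Shelah [14, Theorem II.2.2], the family $\mathcal C$ of instances of a stable formula has finite rank $d$.

**Theorem A.1.** *If $\mathcal C$ has finite rank $d\geq 0$, then it has a compression scheme of size $d$. That is, there is a map $\mathrm{ext}$ from finite labeled sets to functions $X\to\{0,1\}$ such that every finite restriction $f$ of a member of $\mathcal C$ has a subset $s$ with $|s|\le d$ and $f\subseteq\mathrm{ext}(s)$.*

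*Proof.* Write $\rho(s)$ for the rank of the subfamily agreeing with $s$. Put $\mathrm{ext}(s)(a)=1$ exactly when $\rho(s\cup\{(a,1)\})=\rho(s)$.

Given $f$, choose $s\subseteq f$ maximal subject to $|s|+\rho(s)\le d$. Such an $s$ exists because $\emptyset$ qualifies, and $|s|\le d$ because $\rho(s)\ge0$. By maximality, adding a labeled point of $f$ to $s$ does not lower the rank. By the definition of rank, the two labels of a point cannot both preserve it. Hence $\mathrm{ext}(s)$ agrees with $f$. ∎
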